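# Optimal Testing and Change Detection for Unnormalized Quantum Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

For classical energy models, an optimal detector needs only the two energy functions and one number, the log-ratio of the normalizing constants. Many systems that motivate this problem are quantum. Their energies are non-commuting matrices, and the optimal test requires the sign of an exponentially large, exponentially ill-conditioned matrix.

We prove that the normalizing constant is nevertheless the only computational obstacle. For any two Hamiltonians, we construct a polynomial-size quantum circuit that distinguishes their Gibbs states with at most $1+\varepsilon$ times the optimal error, even when that error is exponentially small. No assumption on geometry, mixing or decay of correlations is needed. We also construct a change detector with polynomial cost per observation and delay $\log h/D+O(\log\log h)$, where $h$ is the mean time to a false alarm and $D$ is the quantum relative entropy. This delay is asymptotically optimal. Finally, we show that near-optimal testing with a prescribed prior is computationally equivalent to approximating log-partition functions.

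## 1 INTRODUCTION

Quickest change detection asks for an alarm soon after a data source changes, with few false alarms. Physical sources are usually described by energy functions whose normalizing constants are hard to compute. Adibi et al. (2025), motivated by ferromagnetism, crystallography and thermodynamics, studied detection in this setting. For energies $H_0,H_1$, the log-likelihood ratio is $H_0(x)-H_1(x)+c$, so only $c=\log(Z_0/Z_1)$ is missing. Their LPA-CUSUM algorithm supplies it by thermodynamic integration (TI).

At the microscopic level, magnets and crystals are described by Hamiltonian matrices, and a change as simple as rotating a magnetic field can make $H_0$ and $H_1$ fail to commute. The optimal test then projects onto the positive eigenspace of $e^{-H_1}-e^{t}e^{-H_0}$. Its eigenvectors generally belong to neither Hamiltonian, and its eigenvalues span an exponential range. It is not clear that knowing $c$ helps. Indeed, efficient near-optimal tests for general circuit-prepared states would solve every problem in quantum statistical zero knowledge (Watrous, 2002).

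We show that the classical principle survives. At each scale of eigenvalues, the difference of two Gibbs operators is essentially a low-rank perturbation of an operator that can be measured efficiently. The optimal error itself controls the ranks.

Our contributions are the following:

- We implement the optimal test between any two Gibbs states in polynomial time, up to a factor $1+\varepsilon$ in the error (Theorem 1). The entire Neyman–Pearson trade-off is attained up to the same factor (Corollary 1).
- We give a polynomial-time change detector with a finite-sample false alarm guarantee (Theorem 2). Its delay is asymptotically optimal, with bounds that do not involve the dimension (Theorem 3).
- We show that one TI estimate, made before monitoring begins, is enough. Conversely, near-optimal testing without such an estimate would compute partition functions (Theorem 4).

## 2 RELATED WORKS

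### 2.1 Change Detection

The minimax formulations are due to Lorden (1971) and Pollak (1985). For classical unnormalized models, Wu et al. (2023) use scores, Adibi et al. (2025) use TI, and Dombowsky et al. (2026) build sequential tests from Markov chain samples.

Fanizza et al. (2023) proved that the optimal delay for quantum states is $(1+o(1))\log h/D$. Their explicit measurement is guaranteed for block lengths proportional to the dimension, which is exponential in the number of spins. They also show that a dimension-free block length exists. Grootveld et al. (2026) treat an unknown post-change state. To our knowledge, no earlier detector attains this delay for arbitrary Gibbs states at a cost polynomial in the number of spins. Our statistic is modeled on the Shiryaev–Roberts sum (Roberts, 1966), with limited windows as in Lai (1998).

### 2.2 Optimal Quantum Measurements

The optimal binary test is due to Helstrom (1969) and Holevo (1973). Nussbaum and Szkoła (2009) bounded its error from below using a pair of classical distributions. Li (2014) and Cheng and Liu (2026) used that pair for upper bounds. Our window operators are smooth versions of Li's thresholding construction, with the logistic weight that underlies Cheng and Liu's harmonic-mean bound. These results do not address circuit size.

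General implementations of optimal or pretty good measurements can take time exponential in the number of qubits (Gilyén et al., 2022; Le Gall et al., 2025). Liu and Wilde (2026) smooth the optimal test at a fixed scale. Bluhm et al. (2025) efficiently certify Gibbs states with a polynomial gap in trace distance, which does not give the optimal error.

We use singular value transformation (Gilyén et al., 2019), scale-by-scale eigenvalue testing (Ambainis, 2012), and a hybrid argument (Bennett et al., 1997). The new ingredients are Lemmas 1–3 and the use of ranks in the hybrid argument.

### 2.3 Partition Function Estimation

TI goes back to Kirkwood (1935). Approximating partition functions is NP-hard already for general classical Ising models (Jerrum and Sinclair, 1993). Like Adibi et al., we therefore treat the estimation of $c$ as an oracle and count its calls separately.

## 3 PROBLEM FORMULATION

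A source emits independent systems of $N$ qubits, each of dimension $d=2^N$. Their state is $\rho_0$ before an unknown time $\nu$ and $\rho_1$ from then on. We write $\mathbb E_\nu$ for expectation, with $\nu=\infty$ meaning no change, and assume
$$D=\operatorname{Tr}\rho_1(\log\rho_1-\log\rho_0)>0.$$

At each step, a detector may jointly measure the new system and its quantum memory. The discrete outcomes generate a filtration $\mathcal F_n$, and the alarm time $\tau$ is a stopping time. As in Fanizza et al. (2023), define
$$
L_{\rm WADD}(\tau)=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],
$$
$$
L_{\rm CADD}(\tau)=\sup_\nu\mathbb E_\nu[\tau-\nu+1\mid\tau\ge\nu].
$$
Then $L_{\rm CADD}\le L_{\rm WADD}$. The goal is to minimize these subject to $\mathbb E_\infty\tau\ge h$.

### 3.1 The Holevo–Helstrom Test

A test is a matrix $0\le T\le1$, which outputs 1 on the state $\rho$ with probability $\operatorname{Tr}\rho T$. Its errors and its risk with weight $e^\theta$ are
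$$
\alpha(T)=\operatorname{Tr}\rho_0T,\qquad
\beta(T)=\operatorname{Tr}\rho_1(1-T),\qquad
\mathcal R_\theta(T)=\beta(T)+e^\theta\alpha(T).
$$
The minimum risk $\mathcal R^*_\theta$ is attained by the projection onto the positive eigenspace of $\rho_1-e^\theta\rho_0$.

### 3.2 Unnormalized Quantum Models

Let
$$\rho_j=e^{-H_j}/Z_j,\qquad Z_j=\operatorname{Tr}e^{-H_j},\qquad c=\log(Z_0/Z_1).$$
The Hamiltonians include the inverse temperature and satisfy $\|H_j\|\le\Lambda$, with $\Lambda\ge1$. In particular, $|c|\le2\Lambda$.

We access $H_j$ through a *block-encoding*: a unitary on $\operatorname{poly}(N)$ qubits having $H_j/\Lambda$ as a block. Each use of it, its inverse or a controlled version counts as one gate. For a sum of polynomially many Pauli terms, such a unitary has a polynomial-size circuit, with $\Lambda$ bounding the sum of the absolute coefficients. We do not assume that the Gibbs states can be prepared efficiently.

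## 4 PROPOSED ALGORITHMS

Let $f(u)=1/(1+e^{-u})$.

### 4.1 The Test

Fix $t\in\mathbb R$ and $\varepsilon\in(0,1]$. Put
$$A=e^{-H_1},\qquad B=e^{t-H_0},\qquad\Delta=A-B.$$
If $|t|\ge2\Lambda$, then $\Delta$ is semidefinite and we use the optimal constant test. Otherwise $e^{-3\Lambda}\le A,B\le e^{3\Lambda}$, and we set
$$
J=\lceil\log_2(8e^{6\Lambda}/\varepsilon)\rceil,\quad
s_j=2^{-j}e^{3\Lambda},\quad k=50J,\quad
\delta=\frac{\varepsilon}{2048k},\quad m=\frac J\delta .
$$

The Cayley transform
$$V_j=(\Delta+is_j)(\Delta-is_j)^{-1}$$
reveals the signs of the eigenvalues of $\Delta$ whose size is near $s_j$. In place of $V_j$, the algorithm uses the operator $U_j$ defined by
$$
X_j=(1+A/s_j)^{-1},\qquad Y_j=(1+B/s_j)^{-1},\qquad
\tilde X_j=X_j+e^{-m^2(X_j+Y_j)^2},
$$
$$
M_j=Y_j-\tilde X_j-i\tilde X_jY_j,\qquad
U_j=1+2iY_jM_j^{-1}\tilde X_j .
$$
The *Hadamard test* of a unitary $U$ is the measurement with outcomes $\pm1$ and Kraus operators $(1\mp iU)/2$.

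**Algorithm 1 (Multiscale test).**

1. For $j=0,1,\dots,J$:
   - Apply the Hadamard test of $U_j$ to the same system $k$ times.
   - If the average outcome is at least $1/2$, stop and output 1.
   - If it is at most $-1/2$, stop and output 0.
2. If no round stops, output 0.

### 4.2 The Change Detector

Fix $h\ge4$, an integer window length $L$, and an estimate $\hat c$. Put $a=\log h+7\log L$.

On $j$ copies, let $u_x$ be an orthonormal eigenbasis of the total Hamiltonian $H_1^{(j)}$, with eigenvalues $E^1_x$. Define $v_y$ and $E^0_y$ likewise for $H_0^{(j)}$. The window operator is
$$
G_j=\sum_{x,y}f(E^0_y-E^1_x+j\hat c-a)\,|u_x\rangle\langle u_x|v_y\rangle\langle v_y| .
$$
Write $G_I$ for this operator acting on an interval $I$ of stored copies. Define
$$
\Omega_n=1+L^2\sum_{I\subseteq[1,n],\ 1\le|I|\le L}G_I^\dagger G_I,
\qquad C_n=\Omega_n^{-1/2}\Omega_{n-1}^{1/2},
$$
where $\Omega_0=1$ and operators act as the identity on other copies. Since $\Omega_n\ge\Omega_{n-1}$, the operator $C_n$ is a contraction.

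**Algorithm 2 (Operator LPA detector).** Start with an empty store. At each time step:

1. With probability $L^{-2}$, empty the store.
2. Add the new copy, and let $n$ be the number of stored copies.
3. If $n>L^4$, raise the alarm.
4. Otherwise, perform a two-outcome measurement whose "continue" outcome has Kraus operator $C_n$. Raise the alarm on the other outcome.

Step 4 is implemented to diamond-norm error $e^{-a}$.

## 5 THEORETICAL ANALYSIS

All proofs are in the supplementary materials.

### 5.1 Optimality of the Test

Define
$$\operatorname{Err}(T)=\operatorname{Tr}A(1-T)+\operatorname{Tr}BT=Z_1\mathcal R_{t+c}(T),$$
and let $\operatorname{Err}^*$ be its minimum. Note that $\Delta/s_j=X_j^{-1}-Y_j^{-1}$. The first lemma expresses the resolvent of such a difference through bounded operators.

**Lemma 1.** *Let $0<X\le2$ and $0<Y\le1$ be Hermitian, and let $M=Y-X-iXY$. Then $M$ is invertible,*
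$$YM^{-1}X=(X^{-1}-Y^{-1}-i)^{-1},\qquad \|(X+Y)M^{-1}(X+Y)\|\le14 .$$

Ill-conditioning can therefore occur only where $X+Y$ is small, that is, where $A$ and $B$ are both much larger than the current scale. The Gaussian term in $\tilde X_j$ repairs those directions. Let $r_j$ be the number of eigenvalues of $X_j+Y_j$ below $\delta$.

**Lemma 2.** *Each $U_j$ is unitary, and $\|M_j^{-1}\|\le14m^2$. There is a unitary $U_j'$ with*
$$\|U_j-U_j'\|\le8\cdot4^Je^{-J^2},\qquad\operatorname{rank}(U_j'-V_j)\le r_j .$$

The ranks may be exponentially large. However, directions in which both hypotheses have large weight force every test to make errors.

**Lemma 3.** $\sum_{j=0}^Js_jr_j\le256\,\delta\operatorname{Err}^*$.

**Theorem 1.** *For all $H_0,H_1,t$ and $\varepsilon\in(0,1]$, Algorithm 1 has a circuit implementation of size $\operatorname{poly}(N,\Lambda,1/\varepsilon)$ whose test $T$ satisfies*
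$$\mathcal R_{t+c}(T)\le(1+\varepsilon)\,\mathcal R^*_{t+c}.$$
*The circuit is constructed in polynomial time without knowledge of $Z_0$, $Z_1$ or $c$. It uses only the one copy being tested.*

**Corollary 1.** *Each of the following is possible with $\operatorname{poly}(N,\Lambda,1/\varepsilon)$ gates.*

*(a) Given $\theta$ and $\hat c$ with $|\hat c-c|\le\varepsilon/4$, attain risk at most $(1+\varepsilon)\mathcal R_\theta^*$.*

*(b) For any test $T^*$, attain both $\alpha\le(1+\varepsilon)\alpha(T^*)$ and $\beta\le(1+\varepsilon)\beta(T^*)$, by a suitable random choice between two thresholds $t$.*

*(c) Given copies of $\rho_0$ and $\rho_1$ but no estimate of $c$, estimate $\frac12\|\rho_1-\rho_0\|_1$ within $2\varepsilon$ with probability at least $2/3$.*

**Remark 1.** The state of $n$ copies is again a Gibbs state, with $\Lambda$ replaced by $n\Lambda$. Taking $\varepsilon=1/n$ shows that the quantum Stein, Chernoff and Hoeffding exponents are attained by circuits polynomial in both $n$ and the system size. The optimal Bayes error is attained with its exact prefactor.

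### 5.2 Controlling the False Alarm

On one copy, let $p_x$ and $q_y$ be the eigenvalues of $\rho_1$ and $\rho_0$. The Nussbaum–Szkoła distributions are
$$P(x,y)=p_x|\langle u_x|v_y\rangle|^2,\qquad Q(x,y)=q_y|\langle u_x|v_y\rangle|^2 .$$
Let $S_j$ be a sum of $j$ independent copies of $\log(p_x/q_y)$. Then $\mathbb E_PS_j=jD$ and $\mathbb E_Qe^{S_j}=1$.

**Lemma 4.** *Suppose $|\hat c-c|\le1/L$ and $j\le L$. Then*
$$\operatorname{Tr}\rho_0^{\otimes j}G_j^\dagger G_j\le e^{-a},$$
$$\operatorname{Tr}\rho_1^{\otimes j}(1-G_j)(1-G_j)^\dagger\le\psi_j:=\mathbb E_P\min\{1,e^{-2(S_j-a-1)}\}.$$

**Theorem 2.** *Suppose $L\ge\max\{9,\log(4h)\}$ and $|\hat c-c|\le1/L$. Then Algorithm 2 uses $\operatorname{poly}(N,\Lambda,L)$ gates per observation and satisfies $\mathbb E_\infty\tau\ge h$.*

### 5.3 Delay Analysis

The operator $G_j$ need not be Hermitian, so it is not itself a test. The next lemma links the two products in Lemma 4.

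**Lemma 5.** *For every square matrix $G$ and every $\mu>0$,*
$$(1+\mu G^\dagger G)^{-1}\le(1-G)(1-G)^\dagger+\mu^{-1}.$$

**Theorem 3.** *In addition to the hypotheses of Theorem 2, suppose $L\ge3a/D$ and $L\ge96(\Lambda/D)^2\log L$. Then Algorithm 2 satisfies*
$$L_{\rm WADD}(\tau)\le\frac{\log h+7\log L}{D}+200\Big(\frac\Lambda D\Big)^2 .$$
*Every detector $\tau'$ with $\mathbb E_\infty\tau'\ge h$, whatever its computational cost, satisfies*
$$L_{\rm CADD}(\tau')\ge\frac{\log h-\log(eL)}{D}.$$

**Remark 2.** The conditions hold for some
$$L=O\big((1+1/D)\log h+(\Lambda/D)^2\log(2+\Lambda/D)\big),$$
and a lower bound on $D$ suffices to choose a valid $L$. The delay is thus $\log h/D+O(\log\log h)$, so Algorithm 2 is **asymptotically optimal**. The lower bound is a finite-sample version of the converse of Fanizza et al. (2023).

For large systems, one copy may suffice to reveal the change. The relevant criterion is then
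$$\operatorname{miss}(\tau)=\sup_\nu\mathbb P_\nu(\tau>\nu\mid\tau\ge\nu),$$
studied classically by Moustakides (2014). Here Theorem 1 gives near-exact optimality at every $h$.

**Corollary 2.** *For every detector $\tau'$ with $\mathbb E_\infty\tau'\ge h$, there is a memoryless detector $\tau$, using $\operatorname{poly}(N,\Lambda,1/\varepsilon)$ gates per observation, with*
$$\mathbb E_\infty\tau\ge h/(1+\varepsilon),\qquad\operatorname{miss}(\tau)\le(1+\varepsilon)\operatorname{miss}(\tau').$$

### 5.4 Partition Function Estimation

Let $\rho_b$ be the Gibbs state of $H_b=(1-b)H_0+bH_1$. Cyclicity of the trace gives $\frac{d}{db}\log\operatorname{Tr}e^{-H_b}=-\operatorname{Tr}\rho_b(H_1-H_0)$. Hence
$$c=\int_0^1\operatorname{Tr}\rho_b(H_1-H_0)\,db .$$

One oracle call draws $b$ uniformly and supplies a copy of $\rho_b$. A standard one-ancilla measurement using the block-encoding of $(H_1-H_0)/(2\Lambda)$ then gives an unbiased estimate of $c$ with values $\pm2\Lambda$. By Hoeffding's inequality, averaging
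$$\lceil8\Lambda^2L^2\log(2/\eta)\rceil$$
calls gives $|\hat c-c|\le1/L$ with probability at least $1-\eta$. Theorems 2 and 3 hold on this event, and monitoring needs no further calls.

For testing with a prescribed prior, this part of the problem cannot be avoided.

**Theorem 4.** *Suppose a polynomial-time algorithm, given only $H_0,H_1$ and $\varepsilon$, always implements a test with $\mathcal R_0(T)\le(1+\varepsilon)\mathcal R_0^*$. Then, for every Hamiltonian $H$ given as in Section 3.2, $\log\operatorname{Tr}e^{-H}$ can be estimated within $40\varepsilon$, with probability at least $2/3$, in quantum time $\operatorname{poly}(N,\Lambda,1/\varepsilon)$.*

Together with Corollary 1(a), this makes the two tasks equivalent under polynomial-time quantum reductions.

## 6 EXAMPLE AND LIMITATIONS

Consider $N$ spins with arbitrary bounded pair interactions and fields, at inverse temperature at most $b$. This includes Heisenberg magnets and quantum spin glasses on any graph. Here $\Lambda=O(1+bN^2)$, so the test runs in polynomial time at every inverse-polynomial temperature, including critical points and glassy phases. So does the detector, whenever $D$ is at least inverse polynomial.

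The polynomials have high degree, the circuits require a fault-tolerant quantum computer, and we report no numerical experiments. Corollaries 1(b) and 2 assert the existence of two thresholds and a mixing probability, which depend on the model. We do not claim that the coefficient of $\log L$ in Theorem 3 is optimal.

# SUPPLEMENTARY MATERIALS

## A Circuit Primitives

Call a matrix $G$ *accessible* if, for each $\eta\in(0,1)$, one can construct a circuit and a number $\chi$ such that $\chi$ times a designated block of the circuit is within $\eta$ of $G$ in operator norm. The construction time, the circuit size and $\chi$ must be polynomial in the problem parameters and $\log(1/\eta)$.

We use the following consequences of Gilyén et al. (2019).

- **(P1)** Accessibility is preserved by adjoints and by products of boundedly many factors. It is also preserved by linear combinations and block matrices with polynomially many terms and polynomially bounded coefficients.
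- **(P2)** If $G$ is accessible and $\|G^{-1}\|$ is polynomially bounded, then $G^{-1}$ is accessible. If also $G>0$, then $G^{\pm1/2}$ are accessible.
- **(P3)** If $H$ is Hermitian and accessible, so is $e^{i\omega H}$ for polynomially bounded $\omega$. So is $g(H)$, for an efficiently computable real function $g$ that is analytic and bounded by a constant on a strip of inverse-polynomial width around $\mathbb R$. Bernstein's theorem supplies the required polynomial approximations.
- **(P4)** An accessible isometry can be applied to an unknown state with error $\eta$, without postselection, at cost polynomial in the parameters and $\log(1/\eta)$.

These operations turn an input error $\eta$ into at most a polynomial multiple of $\sqrt\eta$. We nest them only a bounded number of times.

## B Proof of Lemma 1

Put $\Theta=X^{-1}-Y^{-1}$, $R=(\Theta-i)^{-1}$ and $S=\Theta R=1+iR$. Since $\Theta$ is Hermitian, $\|R\|,\|S\|\le1$. We have $M=X(\Theta-i)Y$, so $M^{-1}=Y^{-1}RX^{-1}$. This proves the identity.

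Next,
$$(X+Y)Y^{-1}=2-X\Theta,\qquad X^{-1}(X+Y)=2+\Theta Y .$$
Using $\Theta R\Theta=\Theta+iS$ and $X\Theta Y=Y-X$, we obtain
$$(X+Y)M^{-1}(X+Y)=4R-2XS+2SY-(Y-X)-iXSY .$$
Its norm is at most $4+4+2+2+2=14$. ∎

## C Proof of Lemma 2

Drop the index $j$. We have $0<\tilde X\le2$, so Lemma 1 gives
$$U=1+2i(\tilde X^{-1}-Y^{-1}-i)^{-1}.$$
This is the Cayley transform of a Hermitian matrix, so it is unitary.

For $x\ge0$, we have $x+e^{-m^2x^2}\ge1/m$, because the second term is at least $1/e$ when $x\le1/m$. Thus $\tilde X+Y\ge1/m$, and Lemma 1 gives $\|M^{-1}\|\le14m^2$.

Let $\Pi$ project onto the eigenvalues of $X+Y$ below $\delta$. Define
$$X'=X+\Pi e^{-m^2(X+Y)^2},\qquad U'=1+2i(X'^{-1}-Y^{-1}-i)^{-1}.$$
Then $U'$ is unitary and $X'-X$ has rank $r$. The operator $V$ is given by the same formula with $X$ in place of $X'$. Inversion preserves the rank of a difference of invertible matrices, so $\operatorname{rank}(U'-V)\le r$.

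Finally, $\|\tilde X-X'\|\le e^{-m^2\delta^2}=e^{-J^2}$. Both matrices are at least $X\ge(1+2^J)^{-1}$. The resolvent identity gives
$$\|U-U'\|\le2\|\tilde X^{-1}-X'^{-1}\|\le2\cdot4^{J+1}e^{-J^2}.\qquad∎$$

## D Proof of Lemma 3

Let $P_j$ and $Q_j$ project onto the eigenvalues below $8\delta$ of $X_j$ and $Y_j$, respectively. Let $v$ be a unit vector in the spectral subspace where $X_j+Y_j<\delta$. Then
$$\|(1-P_j)v\|^2+\|(1-Q_j)v\|^2\le\frac{\langle v,(X_j+Y_j)v\rangle}{8\delta}\le\frac18 .$$
Hence $\|v-P_jQ_jv\|\le\|(1-P_j)v\|+\|(1-Q_j)v\|\le1/2$, so $\|P_jQ_jv\|\ge1/2$. Summing squares over an orthonormal basis of the subspace gives
$$r_j\le4\|P_jQ_j\|_2^2=4\operatorname{Tr}P_jQ_j .$$

Write $Au_x=a_xu_x$ and $Bv_y=b_yv_y$. Since $\delta\le1/16$, the condition $(1+a_x/s_j)^{-1}<8\delta$ implies $s_j<16\delta a_x$, and similarly for $b_y$. The scales below any number $z$ sum to at most $2z$. Therefore
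$$\sum_js_jr_j\le128\,\delta\sum_{x,y}\min(a_x,b_y)|\langle u_x|v_y\rangle|^2 .$$

We finish with the Nussbaum–Szkoła argument. For an optimal projection $T$,
$$
\operatorname{Err}^*=\sum_{x,y}\Big(a_x|\langle u_x|(1-T)v_y\rangle|^2+b_y|\langle u_x|Tv_y\rangle|^2\Big)
\ge\frac12\sum_{x,y}\min(a_x,b_y)|\langle u_x|v_y\rangle|^2 .\qquad∎
$$

## E Proof of Theorem 1

We may assume $|t|<2\Lambda$. Since $A,B\ge e^{-3\Lambda}$, we have $\operatorname{Err}^*\ge de^{-3\Lambda}$. Consequently,
$$ds_J\le\tfrac\varepsilon8\operatorname{Err}^*.\tag{1}$$
Also, $\operatorname{Err}(T)=\operatorname{Tr}A-\operatorname{Tr}\Delta T$ and $\|\Delta\|\le s_0$. Changing a test by $2^{-J}$ in operator norm therefore changes its error by at most $ds_J$.

**Step 1: the ideal algorithm.** Run Algorithm 1 with $V_j$ in place of $U_j$. All Kraus operators are then functions of $\Delta$. On an eigenvector with eigenvalue $\lambda$, the outcomes of round $j$ are independent, with mean
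$$\frac{2z}{1+z^2},\qquad z=\lambda/s_j .$$
This mean has the sign of $\lambda$, and its absolute value is at least $4/5$ when $1/2<|z|\le1$.

Put $p=e^{-k/25}=e^{-2J}$, so that $(J+2)p\le2^{-J}$. By Hoeffding's inequality, each round stops with the wrong sign with probability at most $p$. A round with $1/2<|z|\le1$ fails to stop with probability at most $p$.

Let $g_j(\lambda)$ be the probability of reaching round $j$. If $|\lambda|>s_j$, some earlier round has $1/2<|z|\le1$. In that case, $|\lambda|g_j(\lambda)\le s_0p\le s_j$. Thus
$$\|\Delta g_j(\Delta)\|\le s_j.\tag{2}$$

The excess error is the sum, over eigenvalues, of $|\lambda|$ times the probability of the wrong sign. For $|\lambda|>s_J$, that probability is at most $(J+2)p$. Every term is therefore at most $s_J$, and the ideal algorithm has excess error at most $ds_J$.

**Step 2: replacing $V_j$ by $U'_j$.** Let $T^{(j)}$ be the test that uses the unitaries $V$ before round $j$ and the unitaries $U'$ from round $j$ on. We compare $\operatorname{Tr}\Delta T^{(j)}$ and $\operatorname{Tr}\Delta T^{(j+1)}$ by applying both procedures, as linear maps, to the signed operator $\Delta$.

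They agree before round $j$. In both, the part of $\Delta$ that reaches round $j$ is $\Delta g_j(\Delta)$.

Let $W$ and $W'$ be the isometries that perform the $k$ Hadamard tests of round $j$, using $V_j$ and $U'_j$, and record the outcomes. Their components are the same polynomials of degree at most $k$, evaluated at the two unitaries. If
$$(U'_j-V_j)V_j^\ell v=0\qquad(0\le\ell<k),$$
induction gives $(U_j')^\ell v=V_j^\ell v$ for $\ell\le k$, so $Wv=W'v$. By Lemma 2, these conditions define a subspace of codimension at most $kr_j$. Hence $\|W-W'\|_1\le2kr_j$.

After this round the procedures agree again, so the remaining decision is given by a common operator $0\le F\le1$. By (2),
$$
|\operatorname{Tr}\Delta(T^{(j+1)}-T^{(j)})|
=|\operatorname{Tr}\Delta g_j(\Delta)(W^\dagger FW-W'^\dagger FW')|
\le4kr_js_j .
$$
By Lemma 3, the sum over $j$ is at most $1024k\delta\operatorname{Err}^*=\frac\varepsilon2\operatorname{Err}^*$.

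**Step 3: replacing $U_j'$ by $U_j$.** There are at most $k(J+1)$ Hadamard tests. By Lemma 2 and $J\ge12$, the test changes in norm by at most
$$2k(J+1)\cdot8\cdot4^Je^{-J^2}\le2^{-J}.$$

**Step 4: the circuit.** We have $X_j=f(H_1+\log s_j)$ and $Y_j=f(H_0-t+\log s_j)$. The function $f$ is bounded by 1 on $|\operatorname{Im}z|\le\pi/2$, and $e^{-m^2z^2}$ is bounded by $e$ on $|\operatorname{Im}z|\le1/m$. By (P1) and (P3), the matrices $X_j,Y_j,\tilde X_j,M_j$ are accessible.

Lemma 2 and (P2) make $M_j^{-1}$ accessible. Hence so are $U_j$ and the isometry of its Hadamard test. By (P4), we can implement all the Hadamard tests at polynomial cost while changing the final test by at most $2^{-J}$.

The total excess error is at most $3ds_J+\frac\varepsilon2\operatorname{Err}^*$. By (1), this is less than $\varepsilon\operatorname{Err}^*$. ∎

## F Proofs of Corollaries 1 and 2

**Corollary 1(a).** Apply Theorem 1 with accuracy $\varepsilon/4$ and $t=\theta-\hat c$. Changing the log-weight by $u$ multiplies the approximation ratio by at most $e^{|u|}$. The ratio is therefore at most $(1+\varepsilon/4)e^{\varepsilon/4}\le1+\varepsilon$.

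**Corollary 1(b).** Use accuracy $\varepsilon/4$ and thresholds $t\in(\varepsilon/4)\mathbb Z$. These give $O(\Lambda/\varepsilon)$ distinct tests. Let $\mathcal C$ be the convex hull of their error pairs, and let $z=(1+\varepsilon)(\alpha(T^*),\beta(T^*))$.

By the argument for (a), every linear functional with positive coefficients has minimum on $\mathcal C$ at most its value at $z$. The separating hyperplane theorem gives $z\in\mathcal C+\mathbb R_+^2$. A coordinatewise minimal point of $\mathcal C$ below $z$ lies on an edge, so it is a mixture of two tests.

**Corollary 1(c).** We have $\frac12\|\rho_1-\rho_0\|_1=1-\mathcal R_0^*$. One of the grid tests has $\mathcal R_0\le\mathcal R_0^*+\varepsilon$. Estimate every grid test's risk within $\varepsilon$ by sampling, and take the minimum.

**Corollary 2.** Given $\tau'\ge\nu$, the detector's memory is independent of copy $\nu$, and is the same under $\mathbb P_\nu$ and $\mathbb P_\infty$. Its decision at time $\nu$ is thus a test $T_\nu$ on that copy, with $\beta(T_\nu)\le\operatorname{miss}(\tau')$.

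We must have $\inf_\nu\alpha(T_\nu)\le1/h$, since otherwise $\mathbb E_\infty\tau'<h$. By compactness, some test has $\alpha\le1/h$ and $\beta\le\operatorname{miss}(\tau')$. Apply Corollary 1(b), and run the resulting test independently on each copy. ∎

## G Proofs of Lemmas 4 and 5

**Lemma 4.** Put $\xi=S_j+j(\hat c-c)-a$. Expanding in the two eigenbases shows that the traces equal $\mathbb E_Qf(\xi)^2$ and $\mathbb E_P(1-f(\xi))^2$. Now use $|j(\hat c-c)|\le1$, $\mathbb E_Qe^{S_j}=1$, and
$$f(u)^2\le e^u/4,\qquad 1-f(u)\le\min\{1,e^{-u}\}.\qquad∎$$

**Lemma 5.** For a vector $v$, put $z=(1+\mu G^\dagger G)^{-1}v$ and $q=\langle v,z\rangle=\|z\|^2+\mu\|Gz\|^2$. By Cauchy–Schwarz,
$$q=\langle(1-G)^\dagger v,z\rangle+\langle v,Gz\rangle\le\big(\|(1-G)^\dagger v\|^2+\mu^{-1}\|v\|^2\big)^{1/2}q^{1/2}.\qquad∎$$

## H Proof of Theorem 2

**False alarms.** The resets divide the stream into cycles. Condition on the reset times, and first suppose that the measurements are exact. Since $C_n\cdots C_1=\Omega_n^{-1/2}$, a cycle survives its first $n\le L^4$ pre-change copies with probability
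$$y_n=\operatorname{Tr}\rho_0^{\otimes n}\Omega_n^{-1}.$$
There are at most $nL$ windows, and $1-\Omega_n^{-1}\le\Omega_n-1$. Lemma 4 gives
$$1-y_n\le nL^3e^{-a}=\frac n{hL^4}.\tag{3}$$

An alarm in Step 3 requires $L^4$ consecutive steps without a reset. At any given time, this has probability at most $e^{-L^2}$. Including the implementation error,
$$\mathbb P_\infty(\tau\le n)\le n\Big(\frac1{hL^4}+e^{-L^2}+e^{-a}\Big)\le\frac n{2h}.$$
Therefore $\mathbb E_\infty\tau\ge\sum_{n\ge0}(1-n/(2h))^+\ge h$.

**Cost.** All arguments of $f$ in $G_j$ lie in $[-w,w]$ for a polynomially bounded $w$. Take $w'>w$. Convolve the logistic density $f'$ with the $2w'$-periodic function equal to 1 on $[0,w')$ and 0 on $[-w',0)$. The result is within $2e^{w-w'}$ of $f$ on $[-w,w]$. Its Fourier series is
$$\frac12+\sum_{\ell\text{ odd}}\frac{\pi e^{i\omega_\ell u}}{iw'\sinh(\pi\omega_\ell)},\qquad\omega_\ell=\frac{\pi\ell}{w'} .$$

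The coefficients are bounded by 1 and decay exponentially in $|\ell|/w'$. A polynomial $w'$ and polynomially many terms therefore give uniform error $\eta d^{-j/2}$. This changes $G_j$ by at most $\eta$ in Hilbert–Schmidt norm. Each term contributes a scalar multiple of
$$e^{-i\omega_\ell H_1^{(j)}}e^{i\omega_\ell H_0^{(j)}}.$$
Thus $G_j$ is accessible by (P1) and (P3).

Since $\Omega_n\ge1$, the operators $\Omega_n^{\pm1/2}$ are accessible. Let $\Gamma$ be the block column with entries $LG_I\Omega_{n-1}^{-1/2}$, over the windows $I$ ending at $n$. Then $C_n^\dagger C_n=(1+\Gamma^\dagger\Gamma)^{-1}$, so
$$\begin{pmatrix}C_n\\ \Gamma(1+\Gamma^\dagger\Gamma)^{-1/2}\end{pmatrix}$$
is an accessible isometry. Applying it by (P4) and measuring the block implements Step 4. ∎

## I Proof of Theorem 3

**Step 1: survival without resets.** Fix $\nu$, a record with no alarm before $\nu$, and the reset coin at time $\nu$. Suppose that $n$ pre-change copies remain stored. With exact measurements, their conditional state is
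$$\omega=\Omega_n^{-1/2}\rho_0^{\otimes n}\Omega_n^{-1/2}/y_n .$$
By (3), $y_n\ge3/4$, so $\operatorname{Tr}\omega\Omega_n=1/y_n\le4/3$.

Let $\sigma_j$ be the probability of surviving the next $j$ copies when no further reset occurs. This sequence is nonincreasing, and it vanishes if $n+j>L^4$. Otherwise, for $1\le j\le L$, the survival operator satisfies
$$
\Omega_n^{1/2}\Omega_{n+j}^{-1}\Omega_n^{1/2}
\le(1+L^2\Omega_n^{-1}\otimes G_j^\dagger G_j)^{-1}
\le1\otimes(1-G_j)(1-G_j)^\dagger+L^{-2}\Omega_n\otimes1 .
$$
The first inequality keeps only the window of the $j$ new copies. The second is Lemma 5 on each eigenspace of $\Omega_n$.

Implementation errors change the numerator and denominator of the conditional survival probability by at most $L^4e^{-a}$ each. They therefore change the ratio by at most $4L^4e^{-a}\le L^{-2}$. With $\psi_0=1$, Lemma 4 gives
$$\sigma_j\le\psi_j+3L^{-2}\qquad(0\le j\le L).\tag{4}$$

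**Step 2: random walk estimates.** The increments of $S_j$ lie in $[c-2\Lambda,c+2\Lambda]$, so they and their mean $D$ are at most $4\Lambda$. Splitting at $S_L=LD/2$ and using Hoeffding's inequality,
$$\psi_L\le e^{-LD^2/(32\Lambda^2)}+e^{-(LD-2a-2)}\le2L^{-3}\le L^{-2}.$$
Hence $\sigma_L\le4L^{-2}$.

By Wald's identity, the first passage above $b\ge0$ has mean at most $(b+4\Lambda)/D$. The expected number of later visits to $(-\infty,b]$ is at most
$$\sum_{j\ge1}P(S_j<0)\le\sum_{j\ge1}e^{-jD^2/(8\Lambda^2)}\le8\Lambda^2/D^2 .$$
Also, $\psi_j=P(S_j\le a+1+\zeta)$ for an independent exponential variable $\zeta$ of mean $1/2$. Therefore
$$\Psi:=\sum_{j<L}\psi_j\le\frac{a+3/2+4\Lambda}{D}+\frac{8\Lambda^2}{D^2}.\tag{5}$$

**Step 3: resets.** Write $\mathcal W=L_{\rm WADD}(\tau)$, which is finite because of Step 3 of Algorithm 2. Let the next reset occur at time $\nu+\kappa$. Then $\kappa$ is geometric with mean $L^2$.

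By (4), the expected number of post-change copies used before that reset is at most
$$\sum_{j<L}\sigma_j+\sigma_L\mathbb E\kappa\le\Psi+5 .$$
The reset is reached with probability at most $\mathbb P(\kappa<L)+\sigma_L\le2/L$, and the remaining expected delay is then at most $\mathcal W$. Thus
$$\mathcal W\le\Psi+5+2\mathcal W/L .$$
Since $\Psi\le L$ and $L\ge9$, this gives $\mathcal W\le2L$, and hence $\mathcal W\le\Psi+9$. The upper bound follows from (5), $\Lambda\ge1$ and $\Lambda/D\ge1/4$.

**Step 4: the lower bound.** Let $C=L_{\rm CADD}(\tau')$. If $C>L$, the claim follows from $L\ge3a/D$, so assume $C\le L$. Truncating $\tau'$ if its mean is infinite, we may assume $h\le\mathbb E_\infty\tau'<\infty$.

Choose $\nu$ with probability $\mathbb P_\infty(\tau'\ge\nu)/\mathbb E_\infty\tau'$. Start the detector in its conditional state given $\tau'\ge\nu$, and let $K$ be the number of further copies it uses. Write $\pi_0$ and $\pi_1$ for the laws of $K$ when these copies have state $\rho_0$ and $\rho_1$. Then $\mathbb E_{\pi_1}K\le C$, and
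$$\pi_0(j)=\frac{\mathbb P_\infty(\tau'\ge j)}{\mathbb E_\infty\tau'}\le\frac1h .$$

Apply monotonicity of quantum relative entropy to the channel that takes $n$ copies and returns $K\wedge n$ together with the unused copies. Writing $\pi_0^n,\pi_1^n$ for the laws of $K\wedge n$, we obtain
$$nD\ge\mathrm{KL}(\pi_1^n\|\pi_0^n)+D\,\mathbb E_{\pi_1}[n-K\wedge n].$$
Letting $n\to\infty$ gives $\mathrm{KL}(\pi_1\|\pi_0)\le DC$.

A law on the positive integers with mean at most $C$ has entropy at most $\log(eC)$. Hence
$$DC\ge\log h-\log(eC)\ge\log h-\log(eL).\qquad∎$$

## J Proof of Theorem 4

Put $z=d^{-1}\operatorname{Tr}e^{-H}$, and fix a trial value $u\in[-\Lambda,\Lambda]$ for $\log z$. Let $w_1=e^{-\Lambda}$ and $w_2=\varepsilon e^{-3\Lambda}$. With two additional qubits, define block-diagonal Hamiltonians by
$$
e^{-H_0}=e^{-H}\oplus w_2\oplus w_1\oplus w_1,\qquad
e^{-H_1}=w_2\oplus e^u\oplus w_1\oplus w_1,
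$$
where scalars denote multiples of the $d\times d$ identity. Their norms are at most $3\Lambda+\log(1/\varepsilon)$. Their partition functions, divided by $d$, are $z+w$ and $e^u+w$, where $w=2w_1+w_2$. Call the larger $z_+$ and the smaller $z_-$, so that $z_+/z_-\le e^{2\Lambda}$.

Consider the test that outputs 0 on the first block, 1 on the second, and the more likely hypothesis on the last two. It shows that
$$\mathcal R_0^*\le\frac{2w_2}{z_-}+\frac{2w_1}{z_+}\le(1+\varepsilon)\frac{2w_1}{z_+}.$$

Run the assumed algorithm on the maximally mixed state of the last two blocks. Let $\varphi$ be its probability of choosing the less likely hypothesis there. Its risk is at least $2w_1((1-\varphi)/z_++\varphi/z_-)$. Therefore
$$\varphi\,(z_+/z_--1)\le(1+\varepsilon)^2-1\le3\varepsilon .$$

Suppose $|u-\log z|\ge36\varepsilon$. Since $w\le3\min(z,e^u)$, we have $z_+/z_-\ge(e^{36\varepsilon}+3)/4\ge1+9\varepsilon$. Thus $\varphi\le1/3$, and the output reveals whether $u<\log z$ with probability at least $2/3$.

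Majority voting at each point of an $\varepsilon$-grid in $[-\Lambda,\Lambda]$ locates $\log z$ within $40\varepsilon$, with probability at least $2/3$ and at polynomial cost. Adding $\log d$ gives the required estimate. ∎
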